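\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,algorithm,algorithmic}

\def\R{\mathbb{R}}
\def\ones{\mathbf{1}}
\def\vol{\mathop{\rm vol}\nolimits}
\def\OPT{\mathrm{OPT}}
\def\hR{\widehat{R}}
\def\hQ{\widehat{Q}}
\def\hM{\widehat{M}}
\def\hp{\widehat{p}}
\def\hq{\widehat{q}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof:\ }}{\hfill$\Box$\par\medskip}
\newenvironment{proofa}[1]{\par\noindent{\bf Proof #1:\ }}{\hfill$\Box$\par\medskip}

\title{The price of hard constraints in fractional set programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every constrained ratio of non-negative set functions has a tight continuous
relaxation. The relaxation can be used to find sets which satisfy all constraints,
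but nothing is guaranteed about their objective value relative to the optimum. In
this paper we determine what can be guaranteed in the basic case of a submodular
function divided by a volume, which without constraints is solvable exactly. With
one hard volume constraint on $n$ elements, the best approximation factor in oracle
polynomial time is $n^{3/2\pm o(1)}$. The lower bound assumes the Small Set Expansion
Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$; for several constraints the
second assumption suffices. If the constraint may be exceeded by a fraction of order
$n^{-a}$, $0<a\le 1/2$, the optimal exponent is $1+a$. For a cardinality constraint
we prove an \emph{unconditional} lower bound $\Omega(n/\log n)$, improving on
$\Omega(\sqrt{n/\log n})$, and give an $O(n)$-approximation which never violates the
constraint.
\end{abstract}

\section{Introduction}

Many criteria in clustering and community detection are ratios of set functions, and
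prior knowledge about the solution often takes the form of a seed set and a bound on
its volume. \citet{BRSH13} showed that all such constrained fractional set programs
are equivalent to unconstrained continuous problems. In contrast to earlier work
\citep{HS11}, their result needs no symmetry and allows inequality constraints. They
minimize the continuous problem with the RatioDCA. For a submodular numerator, a
modular denominator and no constraints, this is the method of \citet{Din67} and finds
the global optimum. With constraints, their quality guarantee says only that a given
feasible set is improved to another feasible set, or else the method stops. It is
natural to ask how far this can be strengthened by a better penalty, a better
initialization or a different algorithm, and how much is lost by insisting on hard
constraints.

The closest known bounds are due to \citet{SF11}. They showed that polynomially many
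function evaluations cannot approximate submodular sparsest cut or size-constrained
submodular minimization within $o(\sqrt{n/\log n})$. Their instances give the same
bound for our problem, and we know of no stronger one. For \emph{monotone} numerators
the exponent $1/2$ is correct, since such functions can be approximated everywhere
within $O(\sqrt n\log n)$ \citep{GHIM09}. Later work on constrained minimization
\citep{IJB13} and on ratios of submodular functions \citep{BIWB16} builds on this
fact. However, a numerator which measures the boundary of a cluster is not monotone.

A different line of work compares classes of submodular functions. \citet{DDSSS13}
showed that replacing a non-monotone submodular function by a directed cut function
can cost a factor $n^2/4$. This limits one type of surrogate, but does not limit
optimization algorithms.

In this paper we show that for non-monotone numerators the optimal exponent is $3/2$
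under a hard volume constraint, and $1$ under a hard cardinality constraint. We also
determine the exponents between hard and soft volume constraints.

\section{Fractional set programs with volume constraints}\label{sec:setting}

Let $V$ be a set of $n\ge2$ elements, and let $\vol_g(C)=\sum_{i\in C}g_i$ for
$g\in\R^n_+$. A set function $\hR$ is submodular if
$\hR(A\cup B)+\hR(A\cap B)\le \hR(A)+\hR(B)$ for all $A,B\subset V$, and modular if
equality always holds. We study the problem
\begin{align}\label{eq:main}
 \min_{C\subset V}\;&\frac{\hR(C)}{\vol_g(C)}=:\hQ(C)\\
 \text{subject to: }&\vol_{h^{(l)}}(C)\le k_l,\quad l=1,\dots,K,
 \quad\text{and}\quad J\subset C,\notag
\end{align}
where $\hR$ is non-negative and submodular, $\hR(\emptyset)=0$, and
$g,h^{(l)}\in\R^n_+$. Ratios with denominator zero are $\infty$, and we assume that
the optimal value $\OPT$ is finite. For $K=1$ we write $\vol_h(C)\le k$. The case
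$h=\ones$ is the cardinality constraint $|C|\le k$. The seed set $J$ and the separate
weights for objective and constraint are taken from the models of \citet{BRSH13}.

\paragraph{Hard and soft constraints.}
An algorithm has \emph{factor $\alpha$ with tolerance $\eta$} if on every instance,
with probability at least $2/3$, it returns a set $C\supset J$ with
\[
 \hQ(C)\le\alpha\,\OPT\qquad\text{and}\qquad
 \vol_{h^{(l)}}(C)\le(1+\eta)k_l\quad\text{for all }l.
\]
Here $\OPT$ always refers to the original constraints. Hard constraints correspond to
$\eta=0$.

\paragraph{Access to the numerator.}
The function $\hR$ is given by an oracle which returns $\hR(C)$ on query $C$. All
other data are explicit. The weights, the bounds $k_l\ge1$ and the values of $\hR$ are
integers of at most $b$ bits, where $b$ is known, and ``polynomial'' means polynomial
in $n$, $K$ and $b$. The value and a subgradient of the Lovasz extension of $\hR$ cost
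$n$ queries. Hence the model includes the RatioDCA with any choice of starting points,
penalty parameters and thresholding, as long as the total running time is polynomial.

\paragraph{Contributions of this paper.}
Table \ref{tab:results} lists the results. A hard volume constraint costs a factor
$n^{1/2\pm o(1)}$ more than one with constant tolerance. For a cardinality constraint
the difference is at most logarithmic. In Section \ref{sec:queries} we show that the
exponent $3/2$ cannot be obtained on our class of one-constraint instances by counting
queries alone.

\begin{table}[ht]
\caption{Polynomial-time approximation factors for \eqref{eq:main}, for every fixed
$\epsilon>0$ and $0<a\le\frac12$. Bounds marked $*$ assume
$\mathrm{NP}\not\subseteq\mathrm{BPP}$. Bounds marked $**$ also assume the Small Set
Expansion Hypothesis. All other bounds are unconditional.}
\label{tab:results}
\begin{center}
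\begin{tabular}{lllll}
Constraints & Tolerance & Lower bound & Upper bound & Theorems\\ \hline
one volume & $0$ & $n^{3/2-\epsilon}$ $(**)$ & $O(n^{3/2})$
  & \ref{th:lower}, \ref{th:upper}\\
$\mathrm{poly}(n)$ volumes & $0$ & $n^{3/2-\epsilon}$ $(*)$ & $O(n^{3/2}\sqrt{\log n})$
  & \ref{th:lower}, \ref{th:upper}\\
one volume & $n^{-a}/2$ & $n^{1+a-\epsilon}$ $(**)$ & $O(n^{1+a}/\log n)$
  & \ref{th:lower}, \ref{th:upper}\\
one volume or cardinality & constant & $\Omega(n/\log n)$ & $O(n/\log n)$
  & \ref{th:cardlower}, \ref{th:upper}\\
cardinality & $0$ & $\Omega(n/\log n)$ & $O(k)\le O(n)$
  & \ref{th:cardlower}, \ref{th:cardupper}
\end{tabular}
\end{center}
\end{table}

Our lower bounds use asymmetric numerators and $g\ne h$. Thus they limit the general
framework, but do not apply to the cut function of an undirected graph, for which
size-constrained problems such as minimum bisection have logarithmic approximations
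\citep{Rae08}. We also do not determine the optimal factor for $g=h$.

\section{Lower bounds on the quality guarantee}\label{sec:lower}

All our instances have $J=\emptyset$ and $V=I\cup U$, where $I$ and $U$ are disjoint
sets of size $m=n/2$. For $C\subset V$ we write
\[
 X=C\cap I,\qquad Z=U\setminus C .
\]
We take $g=\ones_I$, so the denominator is $|X|$, while the constraint will force $Z$
to be large. Such a two-block structure also appears in \citet{DDSSS13}. We use two
standard tools. The first verifies submodularity.

\begin{lemma}\label{lem:min}
Let $\hM_1,\dots,\hM_t$ be modular, and let $\hM_i-\hM_{i+1}$ be non-decreasing under
inclusion for every $i<t$. Then $\min_i\hM_i$ is submodular.
\end{lemma}
\begin{proof}
Let the minimum be attained by $i$ at $A$ and by $j$ at $B$, wlog with $i\le j$. As
$\hM_i-\hM_j$ is non-decreasing,
\[
 \hM_j(A\cup B)-\hM_j(B)=\hM_j(A)-\hM_j(A\cap B)\le\hM_i(A)-\hM_i(A\cap B).
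\]
Hence $\hM_j(A\cup B)+\hM_i(A\cap B)\le\hM_i(A)+\hM_j(B)$, which gives the claim.
\end{proof}

The second is the usual indistinguishability argument \citep{FMV11,SF11}.

\begin{lemma}\label{lem:couple}
Let $\hR_0$ be a fixed and $\hR_P$ a random set function such that
$\Pr[\hR_P(C)\ne\hR_0(C)]\le\pi$ for each fixed $C$. Run an algorithm with at most $N$
queries on both functions, using the same explicit data and the same random bits,
independent of $P$. With probability at least $1-(N+1)\pi$, both runs return the same
set $C$ and $\hR_P(C)=\hR_0(C)$.
\end{lemma}
\begin{proof}
Fix the random bits. The queries and the output of the run on $\hR_0$ are at most
$N+1$ sets which do not depend on $P$. If the functions agree on all of them, the runs
coincide. The union bound concludes the proof.
\end{proof}

\paragraph{General volume constraints.}
We reduce from the following known results. The Small Set Expansion Hypothesis (SSEH)
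of \citet{RS10} states that for every $\zeta>0$ there is a $\nu>0$ such that it is
NP-hard to distinguish regular weighted graphs in which some set containing a fraction
$\nu$ of the vertices has edge expansion at most $\zeta$, from those in which all such
sets have expansion at least $1-\zeta$.

\begin{proposition}\label{prop:hard}
Let $0<\delta<1$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No randomized
polynomial-time algorithm approximates within $m^{1-\delta}$
\begin{itemize}
\item[(a)] the largest balanced biclique of a bipartite graph with $m$ vertices on
each side, provided that the SSEH holds \citep[Theorem 3]{Man17};
\item[(b)] the largest independent set of a graph with $m$ vertices
\citep{Has99,Zuc07}.
\end{itemize}
\end{proposition}

Both results are proved by gap reductions, which is why they cover randomized
algorithms. The following theorem is the main result of this paper.

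\begin{theorem}\label{th:lower}
Let $0<a\le\frac12$ and $\epsilon>0$, and assume
$\mathrm{NP}\not\subseteq\mathrm{BPP}$. No randomized polynomial-time algorithm for
\eqref{eq:main} has factor $n^{1+a-\epsilon}$ with tolerance $n^{-a}/2$. This holds
with all weights in $\{0,1\}$ and
\begin{itemize}
\item[(a)] one constraint, provided that the SSEH holds;
\item[(b)] at most $n^2$ constraints, without further assumptions.
\end{itemize}
In particular, in both cases the factor $n^{3/2-\epsilon}$ is impossible for hard
constraints.
\end{theorem}

The idea is to let two obstacles multiply. A large denominator requires a large
biclique, which is hard to compute. A small numerator requires a set hidden inside one
side of that biclique, which is hard to find by queries. The reduction does not know
the biclique and so cannot construct the hidden set. It does not have to, because the
algorithm behaves in the same way when the hidden set is absent. To hide the set we use
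the functions of \citet{SF11},
\[
 \hq_0(Z)=\min\{|Z|,\,r\},\qquad
 \hq_P(Z)=\min\{|Z|,\;\beta+|Z\setminus P|,\;r\},\qquad Z\subset U,
\]
which are submodular by Lemma \ref{lem:min}.

\begin{lemma}\label{lem:hide}
Let $U^*\subset U$ have size $\mu\ge r$, let $P$ be a uniformly random $r$-element
subset of $U^*$, and let $\beta\ge12r^2/\mu$ be an integer. Then
$\Pr[\hq_P(Z)\ne\hq_0(Z)]\le2^{-\beta}$ for each $Z\subset U$.
\end{lemma}
\begin{proof}
The values differ only if $\beta+|Z\setminus P|<\min\{|Z|,r\}$. This implies
$|Z\cap P|>\beta$ and $|Z|<2r$. Any $\beta$ given elements lie in $P$ with probability
at most $(r/\mu)^\beta$. Thus the probability is at most
$\binom{2r}{\beta}(r/\mu)^\beta\le\big(2er^2/(\beta\mu)\big)^\beta\le2^{-\beta}$.
\end{proof}

\begin{proofa}{of Theorem \ref{th:lower}}
Suppose that such an algorithm exists, wlog with $\epsilon\le a$. Set
$\delta=\epsilon/4$, let $m$ be sufficiently large, and define
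\[
 \mu=\lceil m^{1-\delta}\rceil,\qquad r=\lceil m^{1-a}\rceil,\qquad
 \beta=\lceil12r^2/\mu\rceil .
\]
Then $\sqrt m\le r\le\mu\le m$ and $6m^\delta\le\beta\le13r^2/\mu$. Using $n=2m$ and
$r\le2m^{1-a}$, we get
\begin{equation}\label{eq:gap}
 n^{1+a-\epsilon}\,\frac{\beta}{\mu}
 \le3m^{1+a-4\delta}\cdot26\,r\,m^{2\delta-1-a}=78\,r\,m^{-2\delta}.
\end{equation}

(a) Let a bipartite graph with sides $I$ and $U$ be given, and let $\overline e(X,Z)$
be the number of non-adjacent pairs in $X\times Z$. We use the constraint
$|C\cap U|\le m-r$ and the numerator
\begin{equation}\label{eq:numerator}
 \hR_0(C)=\hq_0(Z)+mr\,\overline e(X,Z)\quad\text{for }C\neq\emptyset,
 \qquad\hR_0(\emptyset)=0 .
\end{equation}
The second term acts like the precedence constraints of a partially ordered knapsack
problem \citep{JN83}. It is a directed cut function and hence submodular in $C$. The
first term is submodular in $C$ because complementation exchanges unions and
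intersections. Lowering the value at the empty set preserves submodularity. Thus we
have an instance of \eqref{eq:main} with $b=O(\log n)$, and we can answer its queries
in polynomial time. We run the algorithm on this instance.

Assume that the graph has a biclique $X^*\times U^*$ with $|X^*|=|U^*|=\mu$. For the
analysis only, draw $P\subset U^*$ as in Lemma \ref{lem:hide}, and define $\hR_P$ by
\eqref{eq:numerator} with $\hq_P$ in place of $\hq_0$. This is again a valid numerator.
The set $X^*\cup(U\setminus P)$ is feasible, has $Z=P$, and satisfies
$\overline e(X^*,P)=0$. Hence the optimal value for $\hR_P$ is at most $\beta/\mu$.

By \eqref{eq:gap}, with probability at least $2/3$ the run on $\hR_P$ returns a set
within the tolerance whose ratio is at most $78\,r\,m^{-2\delta}$. The number of
queries is polynomial and $\beta\ge6m^\delta$. Hence, by Lemmas \ref{lem:couple} and
\ref{lem:hide}, with probability $2/3-o(1)$ the run on $\hR_0$ returns a set with
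\[
 \frac{\hR_0(C)}{|X|}\le78\,r\,m^{-2\delta}<r
 \qquad\text{and}\qquad
 |Z|\ge r-\tfrac12n^{-a}m\ge\frac r2 .
\]
If $\overline e(X,Z)\ge1$, the ratio would be at least $mr/|X|\ge r$. Therefore
$X\times Z$ is a biclique. Moreover, $\hR_0(C)\ge\hq_0(Z)\ge r/2$ gives
$|X|\ge m^{2\delta}/156\ge m^\delta$, and $|Z|\ge\sqrt m/2\ge m^\delta$.

Thus we find a balanced biclique with at least $m^\delta$ vertices per side whenever
the optimum is at least $\mu$. If the optimum is smaller, a single edge is within a
factor $m^{1-\delta}$. Since bicliques can be checked, repetition amplifies the success
probability. This contradicts Proposition \ref{prop:hard}(a).

(b) Let a graph on $I$ be given. We omit the term $mr\,\overline e$ from
\eqref{eq:numerator}, keep the constraint $|C\cap U|\le m-r$, and add the constraint
$|C\cap\{u,v\}|\le1$ for every edge $uv$. As the tolerance is less than one, $X$ is
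independent for every set within the tolerance. Suppose that there is an independent
set $X^*$ of size $\mu$, and let $U^*$ be any $\mu$ elements of $U$. The argument above
shows that the run on $\hR_0$ yields $|X|\ge m^\delta$ with probability $2/3-o(1)$. If
there is no such $X^*$, a single vertex is within a factor $m^{1-\delta}$. This
contradicts Proposition \ref{prop:hard}(b).
\end{proofa}

\paragraph{Cardinality constraints.}
The next bound needs no complexity assumption and no restriction on the running time.
It holds even if the constraint may be exceeded by any constant factor.

\begin{theorem}\label{th:cardlower}
Let $L,\beta\ge1$ be integers, let $n$ be a multiple of $2L$, and let $k=n/(2L)$. For
every randomized algorithm with at most $N$ queries there is an instance of
\eqref{eq:main} with $g\in\{0,1\}^n$ and the single constraint $|C|\le k$, on which the
output $C$ satisfies
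\[
 \Pr\Big[\,|C|\le Lk\ \text{ and }\ \hQ(C)<\frac{n}{32L\beta}\,\OPT\Big]
 \le(N+1)2^{-\beta}+2e^{-n/(128L)} .
\]
In particular, for $N\ge2$ and any constant tolerance, the factor is
$\Omega(n/\log N)$.
\end{theorem}

Here we hide a set of \emph{linear} size at which the numerator drops from order $n$ to
$\beta$. For $P\subset V$ define
\[
 \hR_0(C)=\min\{|X|,|Z|\},\qquad
 \hR_P(C)=\min\big\{|X|,\;\beta+|X\setminus P|+|Z\cap P|,\;|Z|\big\}.
\]
Both functions are non-negative and vanish at $\emptyset$. The consecutive differences
of the three terms of $\hR_P$ are $|X\cap P|-|Z\cap P|-\beta$ and
$\beta+|X\setminus P|-|Z\setminus P|$. They are non-decreasing in $C$, so both
functions are submodular by Lemma \ref{lem:min}. The set $P$ becomes invisible when it
is denser in $U$ than in $I$.

\begin{lemma}\label{lem:hide2}
Let $0<p\le1/3$, and let $P$ contain each element of $I$ with probability $p$ and each
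element of $U$ with probability $3p$, all independently. Then
$\Pr[\hR_P(C)\ne\hR_0(C)]\le2^{-\beta}$ for each $C\subset V$.
\end{lemma}
\begin{proof}
If the values differ, then
\[
 \beta+|X\setminus P|+|Z\cap P|<\min\{|X|,|Z|\}\le(1-2p)|X|+2p|Z| .
\]
This means that $W:=(|X\cap P|-2p|X|)+(2p|Z|-|Z\cap P|)$ exceeds $\beta$. By
independence and $e<4<e^{3/2}$,
\[
 \mathbb E\,2^W=\big((1+p)4^{-p}\big)^{|X|}\big((1-\tfrac32p)4^{p}\big)^{|Z|}
 \le(e/4)^{p|X|}\,(4/e^{3/2})^{p|Z|}\le1 .
\]
Markov's inequality gives the result.
\end{proof}

\begin{proofa}{of Theorem \ref{th:cardlower}}
Draw $P$ with $p=1/(8L)$, so that $pm=n/(16L)$ and $\mathbb E|P|=4pm=k/2$. By the
Chernoff bounds, $|P|\le k$ and $|P\cap I|\ge pm/2$ hold except with probability
$e^{-4pm/3}+e^{-pm/8}\le2e^{-n/(128L)}$. In this case $P$ is feasible, and
$\hR_P(P)\le\beta$ shows that $\OPT\le32L\beta/n$ for the numerator $\hR_P$.

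On the other hand, every set with $|C|\le Lk=m$ has $|Z|=m-|C|+|X|\ge|X|$, and thus
$\hR_0(C)=|X|$. By Lemmas \ref{lem:couple} and \ref{lem:hide2}, except with probability
$(N+1)2^{-\beta}$, the run on $\hR_P$ returns a set with $|C|>Lk$ or $\hQ(C)\ge1$. The
claimed bound therefore holds on average over $P$, and hence for some fixed $P$. For
the last statement take $\beta=\lceil\log_2(N+1)\rceil+2$.
\end{proofa}

Theorem \ref{th:cardlower} also shows that polynomially many queries cannot
approximate a non-negative submodular function everywhere within $o(n/\log n)$, since
one could solve \eqref{eq:main} for the approximation by exhaustive search. The bound
of \citet{GHIM09} for this task is $\Omega(\sqrt{n/\log n})$.

\paragraph{Balancing functions.}
The lower bounds on the factor carry over, up to constants, to the denominators
$\vol_g(C)\vol_g(\overline C)$ and $\min\{\vol_g(C),\vol_g(\overline C)\}$ used in local
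clustering, where $\overline C=V\setminus C$. To see this, add an element $\omega$ with
$g_\omega=m$, and add $n^7$ to the numerator of every set containing $\omega$. No such
set is competitive. On all other sets the first denominator lies between $m|X|$ and
$2m|X|$, and the second equals $|X|$.

\section{Algorithms attaining the optimal exponents}\label{sec:upper}

All algorithms in this section are deterministic. They minimize submodular functions
over families $\{C\,|\,A\subset C\subset B\}$, which can be done in polynomial time,
as can finding the smallest minimizer \citep{GLS81}.

We fix an optimal set $C^*$ and write $\rho=\hR(C^*)$ and $\sigma=\vol_g(C^*)$. If
$\rho=0$, take $i\in C^*$ with $g_i>0$. The smallest minimizer of $\hR$ over the
supersets of $J\cup\{i\}$ is then contained in $C^*$ and is optimal, and we find it by
trying all $i$. Hence we assume $\rho\ge1$. By trying all powers of two up to $2^b$, we
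may also assume that we know a number $\bar\rho\in[\rho,2\rho]$. Whenever several
guesses are tried, we return the best computed set which is within the tolerance.

\paragraph{General volume constraints.}
The following theorem shows that the exponents in Theorem \ref{th:lower}(a), and the
exponent $3/2$ in Theorem \ref{th:lower}(b), cannot be increased.

\begin{theorem}\label{th:upper}
Problem \eqref{eq:main} has polynomial-time algorithms with
\begin{itemize}
\item[(a)] factor $O\big(n^{3/2}\sqrt{\log(K+1)}\big)$ and tolerance $0$;
\item[(b)] factor $O\big((1+1/\eta)\,n/\log n\big)$ and rational tolerance $\eta>0$, if
$K=1$.
\end{itemize}
\end{theorem}

The proof combines two published results with two lemmas.

\begin{proposition}[\citealp{GHIM09}]\label{prop:sketch}
Given an oracle for a non-decreasing submodular function $\hq$ on at most $n$ elements
with $\hq(\emptyset)=0$, one can compute in polynomial time weights $c\ge0$ such that
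$\sqrt{\vol_c(Z)}\le\hq(Z)\le\kappa_n\sqrt{\vol_c(Z)}$ for all $Z$, where
$\kappa_n=O(\sqrt n\log n)$.
\end{proposition}

\begin{proposition}[\citealp{KY05}]\label{prop:cover}
For non-negative data, the problem of minimizing $\vol_c(Z)$ subject to $K$ constraints
$\vol_{h^{(l)}}(Z)\ge d_l$ can be approximated within $O(\log(K+1))$ in polynomial
time, with all constraints satisfied.
\end{proposition}

\begin{lemma}\label{lem:closure}
Let $A\subset B\subset V$. For non-empty $X\subset B$ and non-empty
$Z\subset V\setminus A$ let
\[
 \hp(X)=\min\{\hR(D)\,|\,A\cup X\subset D\subset B\},\qquad
 \hq(Z)=\min\{\hR(D)\,|\,A\subset D\subset V\setminus Z\},
\]
and let $\hp(\emptyset)=\hq(\emptyset)=0$. Then $\hp$ and $\hq$ are non-decreasing and
submodular.
\end{lemma}
\begin{proof}
First use the displayed formulas also for the empty set. Monotonicity is clear. If
$D,D'$ attain $\hp(X),\hp(X')$, then $D\cup D'$ is admissible for $X\cup X'$ and
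$D\cap D'$ for $X\cap X'$. Hence $\hp$ inherits submodularity from $\hR$. For $\hq$ the
roles of $D\cup D'$ and $D\cap D'$ are exchanged. Lowering the value at $\emptyset$ to
zero preserves both properties.
\end{proof}

For $K=1$, a set $A\subset V$ and $s>0$, let $D(A,s)$ be a minimizer of
\[
 \hR(C)+\frac{\bar\rho}{s}\vol_h(C)\qquad\text{over all }C\supset A .
\]
This Lagrangian is known to give bicriteria guarantees for size-constrained
minimization \citep{HKPS05,SF11}. The last statement of the next lemma will allow us to
handle hard constraints: if the minimizer is infeasible, then it is close to $C^*$.

\begin{lemma}\label{lem:lagrange}
Let $J\subset A\subset C^*$ and $D=D(A,s)$. Then
\[
 \hQ(D)\le\Big(1+\frac{2k}{s}\Big)\frac{\sigma}{\vol_g(A)}\,\OPT
 \qquad\text{and}\qquad\vol_h(D\setminus C^*)\le s .
\]
If $D$ is infeasible, then also $\vol_h(C^*\setminus D)<s$.
\end{lemma}
\begin{proof}
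Comparing $D$ with $C^*$ gives $\hR(D)\le\rho+\bar\rho k/s\le(1+2k/s)\rho$. Together
with $D\supset A$ this is the first claim. Comparing $D$ with $D\cap C^*$ and using
submodularity gives
\[
 \frac{\bar\rho}{s}\vol_h(D\setminus C^*)\le\hR(D\cap C^*)-\hR(D)
 \le\hR(C^*)-\hR(D\cup C^*)\le\bar\rho .
\]
Finally, if $\vol_h(D)>k\ge\vol_h(C^*)$, then
$\vol_h(C^*\setminus D)<\vol_h(D\setminus C^*)\le s$.
\end{proof}

\begin{proofa}{of Theorem \ref{th:upper}}
As in \citet{Hal00}, we split $V$ into $O(n/\log n)$ blocks of size at most
$\lceil\log_2n\rceil$. We try all $O(n^2)$ sets $A$ which consist of $J$ and a subset of
one block, skipping the infeasible ones. One of them satisfies $A\subset C^*$ and
$\sigma/\vol_g(A)=O(n/\log n)$. Statement (b) follows by applying Lemma
\ref{lem:lagrange} to $D(A,\eta k)$.

For (a), if $V$ is feasible, we simply minimize $\hR$ over the supersets of $A$.
Otherwise we apply Proposition \ref{prop:sketch} to the function $\hq$ of Lemma
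\ref{lem:closure}. We then use Proposition \ref{prop:cover} to approximately minimize
$\vol_c(Z)$ over $Z\subset V\setminus A$ subject to
\[
 \vol_{h^{(l)}}(Z)\ge\max\{0,\vol_{h^{(l)}}(V)-k_l\},\qquad l=1,\dots,K .
\]
The set $V\setminus C^*$ is admissible, and
$\vol_c(V\setminus C^*)\le\hq(V\setminus C^*)^2\le\rho^2$. Hence the computed set $Z$,
which is non-empty, has $\hq(Z)=O\big(\kappa_n\sqrt{\log(K+1)}\big)\rho$. A set $D$
attaining $\hq(Z)$ contains $A$ and avoids $Z$. It is therefore feasible, and
$\hQ(D)\le\hq(Z)/\vol_g(A)=O\big(n^{3/2}\sqrt{\log(K+1)}\big)\OPT$.
\end{proofa}

\paragraph{Cardinality constraints.}
In Theorem \ref{th:lower}(a), the elements which count in the denominator do not count
in the constraint. For a cardinality constraint this cannot happen, and the additional
factor $\sqrt n$ disappears.

\begin{theorem}\label{th:cardupper}
Problem \eqref{eq:main} with the single constraint $|C|\le k$ and arbitrary $g$ and $J$
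has a polynomial-time algorithm with factor $193k$ and tolerance $0$.
\end{theorem}

The algorithm maintains an estimate $E$ of $C^*$ and uses pieces of $E$ as additional
seeds. Either one of the resulting sets is a good feasible solution, or most of them
are so close to $C^*$ that a majority vote halves the error of the estimate. We run the
procedure below for all $i\in V$ with $g_i>0$ and all powers of two $t_0$ with
$1\le t_0\le n$, and return the best feasible set computed in line 1 or line 4. The
partition in line 3 is obtained by adding the elements one at a time to a currently
lightest part.

\begin{algorithm}[htb]
\caption{Refinement of the seed set by majority vote}
\begin{algorithmic}[1]
\STATE $E=D(J\cup\{i\},\,t_0/2)$
\FOR{$t=t_0,\,t_0/2,\,\dots,\,1$}
\STATE split $\{j\in E\,|\,g_j\le g_i\}$ into $B_1,\dots,B_{3t}$ with $g$-volumes
differing by at most $g_i$
\STATE $D_l=D(J\cup B_l,\,t/16)$ for $l=1,\dots,3t$
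\STATE $E=\{j\in V\,|\,j\text{ lies in more than half of the sets }D_l\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proofa}{of Theorem \ref{th:cardupper}}
Let $i$ maximize $g_i$ over $C^*$, and let $x=\sigma/g_i$, so that
$1\le x\le\min\{k,n\}$. If $x<8$, consider $t_0=1$. By Lemma \ref{lem:lagrange}, the set
in line 1 has $|E\setminus C^*|\le1/2$. It is thus a subset of $C^*$, hence feasible,
and its factor is at most $8(1+4k)\le40k$.

If $x\ge8$, consider the power of two $t_0\in(x/16,x/8]$. If the set in line 1 is
feasible, its factor is at most $x(1+4k/t_0)\le65k$. Otherwise Lemma \ref{lem:lagrange}
shows that the loop starts with
\begin{equation}\label{eq:invariant}
 |E\,\triangle\,C^*|\le t .
\end{equation}
Consider any round in which \eqref{eq:invariant} holds. The set which is split in line
3 contains $E\cap C^*$, so its $g$-volume is at least $\sigma-tg_i$. Since
$tg_i\le\sigma/8$, every part satisfies
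\[
 \vol_g(B_l)\ge\frac{\sigma-tg_i}{3t}-g_i=\frac{\sigma-4tg_i}{3t}\ge\frac{\sigma}{6t}.
\]
At most $t$ parts contain an element outside $C^*$. We fix $2t$ indices $l$ with
$B_l\subset C^*$ and call them good. If $D_l$ is feasible for a good $l$, then by Lemma
\ref{lem:lagrange} its factor is at most $6t(1+32k/t)\le193k$, and we are done.

Otherwise Lemma \ref{lem:lagrange} gives $|D_l\triangle C^*|\le t/8$ for every good $l$.
An element on which the new set $E$ disagrees with $C^*$ lies in $D_l\triangle C^*$ for
at least $3t/2$ indices $l$, and at least $t/2$ of these are good. The number of such
elements is therefore at most
\[
 \frac{2t\cdot t/8}{t/2}=\frac t2 ,
\]
so \eqref{eq:invariant} holds in the next round. If we reach $t=1$, then every good
$D_l$ has $|D_l\setminus C^*|\le1/16$ and is feasible. Thus some round succeeds.
\end{proofa}

\section{Queries versus running time}\label{sec:queries}

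Theorem \ref{th:lower} uses both an oracle and a complexity assumption. We finally show
that the restriction on the running time cannot be dropped from part (a): with
unlimited computation, one constraint with weights in $\{0,1\}$ allows a polynomially
better factor.

\begin{theorem}\label{th:queries}
For $K=1$ and $h\in\{0,1\}^n$, problem \eqref{eq:main} has a deterministic algorithm
with polynomially many queries, factor $O(n^{5/4}\log n)$ and tolerance $0$.
\end{theorem}
\begin{proof}
We keep the conventions of Section \ref{sec:upper}. Let $h=\ones_U$, wlog $k\le n$, and
let $s=\lceil n^{3/4}\rceil$. We guess an element $i\in C^*$ with $g_i\ge\sigma/n$ and
compute $D=D(J\cup\{i\},s)$. If $D$ is feasible, Lemma \ref{lem:lagrange} gives the
factor $n(1+2k/s)=O(n^{5/4})$.

Otherwise $|U|>k$, and the sets $Z^0=U\setminus D$ and $Z^*=U\setminus C^*\ne\emptyset$
satisfy $|Z^*\setminus Z^0|\le s$ and $|Z^0\setminus Z^*|<s$ by the same lemma. Order
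$Z^0$ arbitrarily. Let $\mathcal F$ consist of the non-empty intervals of $Z^0$ and the
singletons of $U\setminus J$, so that $|\mathcal F|=O(n^2)$. Deleting fewer than $s$
points from $Z^0$ leaves at most $s$ intervals. Hence $Z^*$ is a union of at most $2s$
members of $\mathcal F$.

For $F\in\mathcal F$ let $\hp_F$ be the function $\hp$ of Lemma \ref{lem:closure} with
$A=J$ and $B=V\setminus F$. Compute weights $c^F$ for it by Proposition
\ref{prop:sketch}. Without further queries, we find by exhaustive search sets
$F_1,\dots,F_u\in\mathcal F$ with $u\le2s$ and $|\bigcup_jF_j|\ge|U|-k$, and a non-empty
set $X\subset V\setminus\bigcup_jF_j$, which minimize
\[
 \frac{1}{\vol_g(X)}\sum_{j=1}^u\sqrt{\vol_{c^{F_j}}(X)} .
\]
The minimum is at most $2s\,\OPT$. Indeed, one may take $X=C^*$ and the above
decomposition of $Z^*$, for which $\hp_{F_j}(C^*)\le\rho$ for all $j$.

Let $D_j$ attain $\hp_{F_j}(X)$, and return $C=\bigcap_jD_j$. This set contains
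$J\cup X$ and avoids $\bigcup_jF_j$, so it is feasible. Submodularity and
non-negativity imply $\hR(C)\le\sum_j\hR(D_j)$. Therefore
$\hQ(C)\le2s\,\kappa_n\OPT=O(n^{5/4}\log n)\,\OPT$.
\end{proof}

For this class, Theorems \ref{th:cardlower} and \ref{th:queries} place the optimal
exponent for polynomially many queries between $1$ and $5/4$. We do not know its exact
value. Under the assumptions of Theorem \ref{th:lower}(a), it is strictly smaller than
the exponent $3/2$ for polynomial time.

\begin{thebibliography}{99}
\small

\bibitem[Bai et~al.(2016)]{BIWB16}
Bai, W., Iyer, R., Wei, K., and Bilmes, J. Algorithms for optimizing the ratio of
submodular functions. In \emph{ICML}, 2016.

\bibitem[B\"uhler et~al.(2013)]{BRSH13}
B\"uhler, T., Rangapuram, S.~S., Setzer, S., and Hein, M. Constrained fractional set
programs and their application in local clustering and community detection. In
\emph{ICML}, 2013. arXiv:1306.3409.

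\bibitem[Devanur et~al.(2013)]{DDSSS13}
Devanur, N.~R., Dughmi, S., Schwartz, R., Sharma, A., and Singh, M. On the
approximation of submodular functions. arXiv:1304.4948, 2013.

\bibitem[Dinkelbach(1967)]{Din67}
Dinkelbach, W. On nonlinear fractional programming. \emph{Management Science}, 13(7),
1967.

\bibitem[Feige et~al.(2011)]{FMV11}
Feige, U., Mirrokni, V.~S., and Vondr\'ak, J. Maximizing non-monotone submodular
functions. \emph{SIAM J. Comput.}, 40(4), 2011.

\bibitem[Goemans et~al.(2009)]{GHIM09}
Goemans, M.~X., Harvey, N.~J.~A., Iwata, S., and Mirrokni, V. Approximating submodular
functions everywhere. In \emph{SODA}, 2009.

\bibitem[Gr\"otschel et~al.(1981)]{GLS81}
Gr\"otschel, M., Lov\'asz, L., and Schrijver, A. The ellipsoid method and its
consequences in combinatorial optimization. \emph{Combinatorica}, 1, 1981.

\bibitem[Halld\'orsson(2000)]{Hal00}
Halld\'orsson, M.~M. Approximations of weighted independent set and hereditary subset
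problems. \emph{J. Graph Algorithms Appl.}, 4(1), 2000.

\bibitem[H{\aa}stad(1999)]{Has99}
H{\aa}stad, J. Clique is hard to approximate within $n^{1-\epsilon}$. \emph{Acta
Math.}, 182, 1999.

\bibitem[Hayrapetyan et~al.(2005)]{HKPS05}
Hayrapetyan, A., Kempe, D., P\'al, M., and Svitkina, Z. Unbalanced graph cuts. In
\emph{ESA}, 2005.

\bibitem[Hein \& Setzer(2011)]{HS11}
Hein, M. and Setzer, S. Beyond spectral clustering -- tight relaxations of balanced
graph cuts. In \emph{NIPS}, 2011.

\bibitem[Iyer et~al.(2013)]{IJB13}
Iyer, R., Jegelka, S., and Bilmes, J. Curvature and optimal algorithms for learning and
minimizing submodular functions. In \emph{NIPS}, 2013.

\bibitem[Johnson \& Niemi(1983)]{JN83}
Johnson, D.~S. and Niemi, K.~A. On knapsacks, partitions, and a new dynamic programming
technique for trees. \emph{Math. Oper. Res.}, 8(1), 1983.

\bibitem[Kolliopoulos \& Young(2005)]{KY05}
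Kolliopoulos, S.~G. and Young, N.~E. Approximation algorithms for covering/packing
integer programs. \emph{J. Comput. Syst. Sci.}, 71(4), 2005.

\bibitem[Manurangsi(2017)]{Man17}
Manurangsi, P. Inapproximability of maximum biclique problems, minimum $k$-cut and
densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis.
arXiv:1705.03581, 2017.

\bibitem[R\"acke(2008)]{Rae08}
R\"acke, H. Optimal hierarchical decompositions for congestion minimization in
networks. In \emph{STOC}, 2008.

\bibitem[Raghavendra \& Steurer(2010)]{RS10}
Raghavendra, P. and Steurer, D. Graph expansion and the unique games conjecture. In
\emph{STOC}, 2010.

\bibitem[Svitkina \& Fleischer(2011)]{SF11}
Svitkina, Z. and Fleischer, L. Submodular approximation: sampling-based algorithms and
lower bounds. \emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem[Zuckerman(2007)]{Zuc07}
Zuckerman, D. Linear degree extractors and the inapproximability of max clique and
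chromatic number. \emph{Theory of Computing}, 3, 2007.

\end{thebibliography}
\end{document}
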